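\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{alphlem}{Lemma}
\renewcommand{\thealphlem}{\Alph{alphlem}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cK}{\mathcal{K}}

\title{The Price of Non-adaptivity in Group Testing on Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kameli (2018) studied how to find one defective copy of a graph $H$ in a known graph $G$ by non-adaptive tests on induced subgraphs. His upper bound depends on the number $m$ of copies and on the largest number $r$ of copies that meet a single copy. We ask how many tests are really needed beyond the counting bound $\log_2 m$. For every fixed connected $H$ and $r\le m^{c}$, where $c=c(H)>0$, we show that the excess is at most $\log_2(1+r/\log_2 m)+O(1)$. This is best possible up to the additive constant when $H$ has no cut vertex, and up to $O(\log\log m)$ for every connected $H$. If $m$ is large and $r\le c\log_2 m$, then $\lceil\log_2 m\rceil+1$ tests suffice, so adaptivity saves at most one test. Finally, we show that finding one defective edge in a bipartite graph with $m$ edges takes $\frac43\log_2 m+O(\log\log m)$ non-adaptive tests in the worst case.
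\end{abstract}

\section{Introduction}

In \textit{group testing}, which goes back to Dorfman \cite{dorfman}, a few defective items have to be identified by testing subsets of the items. An \textit{adaptive} algorithm may choose each test after seeing the earlier answers, whereas a \textit{non-adaptive} algorithm fixes all its tests in advance. Every test has two possible answers. Hence an algorithm of either type needs at least $\lceil\log m\rceil$ tests to decide among $m$ possibilities, where $\log$ denotes the binary logarithm. This is the \textit{counting bound}.

Aigner \cite{aigner} introduced the search for one defective edge of a graph $G$. Kameli \cite{kameli} considered the non-adaptive problem in which the defective object is a subgraph of $G$ isomorphic to a given graph $H$. A test is an induced subgraph of $G$, and it is positive when it contains an edge of the defective copy. Suppose that $G$ has $m$ copies of $H$ and that every copy shares a vertex with at most $r$ copies, itself included. Using the Lov\'asz Local Lemma, Kameli proved that $O(k\Delta\log(mr))$ tests suffice, where $k$ and $\Delta$ are the number of edges and the maximum degree of $H$.

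For fixed $H$ this has the same order as the counting bound, so it does not show whether the overlap $r$ costs anything. In this paper we ask the following question.
\begin{quote}
\textit{How much may the copies overlap before non-adaptive testing leaves the counting bound, and how many additional tests does a larger overlap force?}
\end{quote}
For connected $H$ and $r$ up to a small power of $m$, we prove that
\[
\log m+\log\Big(1+\frac{r}{\log m}\Big)+O(1)
\]
tests suffice. When $r$ is at most a small multiple of $\log m$, at most one test beyond the counting bound is needed (Theorem~\ref{upper} and Corollary~\ref{cor}). The displayed expression is the true worst case if $H$ has no cut vertex, and it is within $O(\log\log m)$ of the worst case otherwise (Theorem~\ref{lower}). For one edge in a bipartite graph we cover all values of $r$. There the worst-case number of tests grows with $r$ until it reaches about $\frac43\log m$, and then it stops growing (Theorem~\ref{edge}).

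We now review the closest known results.

Damaschke \cite{damaschke} proved that $\lceil\log m\rceil+1$ adaptive tests find one defective edge in any graph with $m$ edges. Vorobyev \cite{vorobyev} showed that $(1+o(1))\log m$ tests suffice in three stages. Our lower bound shows that this is impossible in one stage.

For $G=K_n$, the non-adaptive search for one edge is equivalent to the construction of strongly union-free families. The bounds of Coppersmith and Shearer \cite{cs} place the number of tests between $(1.0004-o(1))\log m$ and $(1.595+o(1))\log m$. We know of no earlier family of graphs that was shown to need a larger constant than $1.0004$, which we raise to $4/3$. Other hidden subgraphs of $K_n$ were studied by Alon et al.\ \cite{abkrs}, Alon and Asodi \cite{aa}, and Abasi and Bshouty \cite{ab}.

Gonen, Langberg and Sprintson \cite{gls} considered ordinary group tests when the defective set is one of $m$ given sets of size at most $s$. They proved that $O(s\log m)$ non-adaptive tests suffice (see also \cite{debonis,vorobyev}). For sets of size two, complementing the tests turns their problem into ours with $H=K_2$. A leading constant of $1$ is known for special structures, such as the consecutive positives of Colbourn \cite{colbourn}.

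Ehard, Glock and Joos \cite{egj} found rainbow embeddings of bounded degree graphs that use almost all the available colours. This is close in spirit to the case of Theorem~\ref{upper} in which $H=K_2$ and $r$ is bounded, with test outcomes playing the role of colours. The methods that we borrow are credited where they are used.

In the application to chemical reactions described in \cite{kameli}, the edges of $G$ are the pairs of chemicals that might react. Suppose that every chemical has boundedly many possible partners and that the reacting pairs form a known connected pattern. Our results say that, in a large instance, running all experiments at the same time costs at most one extra experiment.

\section{Notation}

Throughout, $H$ is a fixed connected graph with $h\ge2$ vertices, and a \textit{copy} is a subgraph of $G$ isomorphic to $H$. Implied constants may depend on $H$, and $[n]=\{1,\dots,n\}$.

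We describe $t$ tests by giving each vertex $v$ a \textit{label} $x_v\in\{0,1\}^t$, which records the tests containing $v$. The \textit{outcome} of a copy $C$ is the vector
\[
\bigvee_{uv\in E(C)}(x_u\wedge x_v),
\]
computed coordinatewise. Let $t(G,H)$ be the least $t$ for which some labelling gives distinct outcomes to all copies.

Two copies \textit{meet} if they have a common vertex. The \textit{distance} between copies is measured in the graph of this relation. As in \cite{kameli}, $r_G(H)$ is the largest number of other copies met by one copy. For positive integers $m$ and $r$, put
\[
T_H(m,r)=\max\{t(G,H): G\text{ has at most }m\text{ copies and }r_G(H)<r\}.
\]
In such a graph every vertex lies in at most $r$ copies, and at most $r^j$ copies lie within distance $j$ of a given copy.

We assume that $H$ is connected because otherwise the overlap is never small. Indeed, among $m$ copies there are at least $m/r$ vertex-disjoint ones. If $H$ is disconnected, we can combine a fixed component of the first with the remaining components of any of them, and so $r\ge\sqrt m$.

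A \textit{block} of $H$ is a bridge or a maximal $2$-connected subgraph.

\section{Main results}

We begin with the upper bound.

\begin{thm}\label{upper}
There are $c=c(H)>0$ and $m_0=m_0(H)$ such that, for all $m\ge m_0$ and $1\le r\le m^c$,
\[
T_H(m,r)\le\left\lceil\log\frac{m}{1-m^{-c/r}}\right\rceil .
\]
\end{thm}

Since $1/(1-e^{-z})\le1+1/z$ for $z>0$, and since $m^{-c/r}\le\frac12$ for $r\le c\log m$, we obtain the following.

\begin{cor}\label{cor}
Under the same assumptions, $T_H(m,r)\le\log m+\log(1+r/\log m)+O(1)$. If $r\le c\log m$, then $T_H(m,r)\le\lceil\log m\rceil+1$.
\end{cor}

If $G$ has bounded degree and $m$ copies, then $r$ is bounded. In this case Theorem~\ref{upper} gives $t(G,H)=\lceil\log m\rceil$ unless $2^{\lceil\log m\rceil}-m=O(m^{1-c/r})$. Some exception is necessary. Let $H=K_2$, let $m$ be a power of two, and let every edge of $G$ lie in a triangle. With $\log m$ tests, some edge $uv$ would have the all-one outcome. Then $x_u=x_v$, and the other two edges of a triangle on $uv$ would have equal outcomes.

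The proof of Theorem~\ref{upper} has two parts. First we give each vertex a list of candidate labels. Then we go through the vertices in order and choose one candidate for each by a weighted random rule.

Choose $p\in(0,1)$ so that a set containing each vertex of $H$ independently with probability $p$ spans an edge with probability exactly $\frac12$. Put
\[
\eta=\min(p,1-p)^{2h},\qquad c=\frac{\eta}{100h},\qquad R=m^c,
\]
\[
q=R^{-1/r},\qquad N=\lceil R^{10}\rceil,\qquad \delta=R^{-3},\qquad t=\Big\lceil\log\frac m{1-q}\Big\rceil .
\]
Fix $G$ with at most $m$ copies and $r_G(H)<r\le R$, where $m$ is large. Then
\begin{equation}\label{basic}
1/R\le q\le1-1/R,\qquad m\le2^t\le m^2 .
\end{equation}

Every vertex $v$ will have candidates $x_{v,1},\dots,x_{v,N}\in\{0,1\}^t$. A \textit{version} is a pair $\tau=(C,\alpha)$, where $C$ is a copy and $\alpha:V(C)\to[N]$. Its outcome $y(\tau)=y(C,\alpha)$ is the outcome of $C$ under the labels $x_{v,\alpha(v)}$. We use the same notation when $\alpha$ is defined on a larger set. Vertices and distances of versions are those of their copies. A \textit{link} is an ordered pair of distinct versions at distance at most $3$.

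\begin{lem}\label{lists}
The candidates can be chosen so that the following hold.
\begin{enumerate}
\item[(a)] Distinct versions at distance at most $7$ have distinct outcomes.
\item[(b)] Distinct links have distinct ordered pairs of outcomes.
\item[(c)] No three pairwise vertex-disjoint links have pairs of outcomes of the form $(y_0,y_1)$, $(y_1,y_2)$, $(y_2,y_0)$.
\item[(d)] Every vector is the outcome of at most $(1-q+\delta)N^h$ versions.
\end{enumerate}
\end{lem}

For this we use the Local Lemma together with its bound on the conditional distribution. The form below follows from Theorems 1.1 and 2.1 of \cite{hss} by taking $x(E)=2\Pr(E)$.

\begin{alphlem}[Lov\'asz Local Lemma]\label{lll}
Consider finitely many bad events, each determined by at most $j$ members of a family of independent random variables. Suppose that, for each variable, the probabilities of the bad events involving it sum to at most $\epsilon\le1/(4j)$. Then with positive probability no bad event occurs. Conditioning on this multiplies the probability of any event determined by $s$ variables by at most $(1-2\epsilon)^{-s}$.
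\end{alphlem}

\begin{proof}[Proof of Lemma~\ref{lists}]
Let all bits of all candidates be independent and equal to $1$ with probability $p$. The whole list of a vertex counts as one variable. Every $y(\tau)$ is uniform on $\{0,1\}^t$.

Call an ordered pair of distinct versions at distance at most $7$ a \textit{wide link}. For $\ell\in\{1,2,3\}$ and pairwise vertex-disjoint wide links $(\tau_1,\tau_1'),\dots,(\tau_\ell,\tau'_\ell)$, declare it a bad event that $y(\tau_i')=y(\tau_{i+1})$ for all $i$, with indices modulo $\ell$.

Fix a coordinate, let $\xi_i,\xi_i'$ be the bits of $y(\tau_i),y(\tau_i')$ there, and put $e_i=\xi_i\oplus\xi_i'$. Both bits are uniform, so $\xi_i$ is independent of $e_i$. We claim that $e_i$ takes each value with probability at least $\eta$. It depends on at most $2h$ candidate bits, and it is $0$ if they all vanish. Moreover, $\tau_i$ and $\tau_i'$, viewed as graphs on $V(G)\times[N]$, have different edge sets. So $e_i=1$ if the only nonzero bits are at the two ends of an edge that belongs to just one of them. This proves the claim. Different wide links in the event are independent, so the required equalities hold in this coordinate with probability
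\[
2^{1-\ell}\Pr(e_1\oplus\dots\oplus e_\ell=0)\le2^{1-\ell}(1-\eta).
\]
By \eqref{basic}, the bad event has probability at most $m^{1-\ell-\eta}$.

Put $P=r^7N^{2h}$. There are at most $mP$ wide links, and at most $2rP$ of them contain a given vertex. The bad events involving that vertex therefore have total probability at most
\[
\sum_{\ell=1}^3 2\ell rP(mP)^{\ell-1}m^{1-\ell-\eta}\le12rP^3m^{-\eta}=O(R^{22+60h-100h}).
\]
Thus Lemma~\ref{lll} applies with $j=6h$ and $\epsilon=R^{-4}$. Condition on the absence of bad events. The cases $\ell=1$ and $\ell=3$ give (a) and (c). The case $\ell=2$ gives (b) for vertex-disjoint links. If two links share a vertex, their versions are at distance at most $7$ from each other, so (b) follows from (a).

Let $W$ be the number of versions with a given outcome. By (a), these versions are vertex-disjoint. Lemma~\ref{lll} gives $\mathbb E\binom Ws\le\nu^s/s!$ for all $s$, where
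\[
\nu=mN^h2^{-t}(1-2\epsilon)^{-h}\le(1-q+\delta/2)N^h .
\]
Hence $\mathbb E(1+\delta/2)^W\le e^{\delta\nu/2}$. By Markov's inequality, $W>(1-q+\delta)N^h$ has probability at most $\exp(-\delta^2N^h/8)$. A union bound over at most $m^2$ vectors proves (d).
\end{proof}

We fix candidates as in Lemma~\ref{lists}. The second part of the proof uses the following variant of the Chernoff bound.

\begin{lem}\label{chernoff}
Let $X^1,\dots,X^s$ be supermartingales for one finite filtration, with values in $[0,B]$ and with constant initial values of sum at most $\mu$. Suppose that at every step, given the past, at most one of them can change. For $0<\delta\le1$, their final sum exceeds $(1+\delta)\mu$ with probability at most $\exp(-\delta^2\mu/(4B))$. If they are martingales with initial sum exactly $\mu$, the same bound holds for the probability that the final sum is below $(1-\delta)\mu$.
\end{lem}

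\begin{proof}
Put $\lambda=\delta/(2B)$. Since only one factor can change at a time, $\prod_j(1+\lambda X^j)$ is a supermartingale. It starts at a value at most $e^{\lambda\mu}$. On $[0,\delta/2]$ we have $\ln(1+x)\ge(1-\delta/4)x$, so the product is at least $e^{\lambda\mu(1+\delta/2)}$ when the sum exceeds $(1+\delta)\mu$. Markov's inequality gives the first bound. For the second, use $\prod_j(1-\lambda X^j)$ and $\ln(1-x)\ge-(1+\delta/2)x$ in the same way.
\end{proof}

We now describe how the candidates are chosen. Each unused outcome is weighted by the inverse of its survival probability along the run so far. This way of reweighting is used by Blikstad, Svensson, Vintan and Wajc \cite{bsvw} for online matching, and a related one appears in the covering theorem of Ford, Green, Konyagin, Maynard and Tao \cite{fgkmt}.

Number the vertices that lie in copies as $1,\dots,n$, where $n\le hm$. Let $\cC_i$ be the set of copies whose largest vertex is $i$. Step $i$ will choose an index $\phi(i)\in[N]$. For each $y\in\{0,1\}^t$ we keep a number $Q_i(y)$, with $Q_0(y)=1$, and a weight
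\[
w_i(y)=\begin{cases}0&\text{if $y=y(C,\phi)$ for some }C\in\cC_1\cup\dots\cup\cC_i,\\ 1/Q_i(y)&\text{otherwise.}\end{cases}
\]
Let $u$ be a vertex, let $\cD$ be a set of copies containing $u$, and let $\psi$ assign indices to the other vertices of these copies. Write $\psi^a$ for the extension of $\psi$ that gives $u$ the index $a$, and define
\[
Z_i(u,\cD,\psi)=\sum_{a=1}^N\ \prod_{C\in\cD}w_i\big(y(C,\psi^a)\big).
\]
Step $i$ is performed only if both of the following conditions hold.
\begin{enumerate}
\item[(S1)] $|Z_{i-1}(i,\cD,\psi)-N|\le\delta N$ for all $\cD$ and $\psi$.
\item[(S2)] $Q_{i-1}(y)\ge q^2$ for all $y$.
\end{enumerate}
Otherwise the process stops, and all random variables keep their current values.

To perform step $i$, put $O_i(a)=\{y(C,\phi^a):C\in\cC_i\}$, where $\phi^a$ gives $i$ the index $a$. By (a), these $N$ sets are disjoint and have $|\cC_i|$ elements each. Choose $\phi(i)=a$ with probability
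\[
\pi_i(a)=\frac{\prod_{y\in O_i(a)}w_{i-1}(y)}{Z_{i-1}(i,\cC_i,\phi)} .
\]
For every $a\in[N]$ and $y\in O_i(a)$, set $Q_i(y)=(1-\pi_i(a))Q_{i-1}(y)$, and say that step $i$ \textit{touches} $y$. For all other $y$, set $Q_i(y)=Q_{i-1}(y)$.

The touched vectors are determined by the past, and only their weights can change. Each $w_i(y)$ is a martingale. Before a performed step, a product of at most $r$ weights is at most $q^{-2r}=R^2$, so $\pi_i(a)\le2R^2/N\le1/(2r)$. Consequently
\begin{equation}\label{bounded}
\text{at all times, a product of at most $r$ weights is at most }2R^2 .
\end{equation}

\begin{lem}\label{first}
The probability that the process stops because (S1) fails is $o(1)$.
\end{lem}

\begin{proof}
Fix $u,\cD,\psi$ and follow the $N$ summands of $Z_i(u,\cD,\psi)$ for $i<u$. By (a), all the outcomes occurring in them are distinct. Step $i$ touches at most one of these outcomes. Otherwise a link on copies from $\cC_i$ and a link on copies from $\cD$ would have the same pair of outcomes. These links are distinct because $u>i$, contrary to (b).

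Thus the summands are martingales starting at $1$, and at most one can change at each step. By \eqref{bounded} and Lemma~\ref{chernoff}, their final sum differs from $N$ by more than $\delta N$ with probability at most $2e^{-R^2/8}$. The number of triples $(u,\cD,\psi)$ is at most $hm2^rN^{hr}=e^{O(R\log R)}$, so the union bound applies.
\end{proof}

\begin{lem}\label{second}
The probability that the process stops because (S2) fails is $o(1)$.
\end{lem}

\begin{proof}
Fix $y$. Let $\tau=(C,\alpha)$ be a version with outcome $y$, and let $v$ be the largest vertex of $C$. We define a process that predicts how much $\tau$ will subtract from $Q(y)$. For $0\le i<v$, let
\[
\cP_i=\{C'\ne C:\ \varnothing\ne V(C')\setminus[i]\subseteq V(C)\}.
\]
All copies in $\cP_i$ meet $C$, so there are fewer than $r$ of them. Let $\alpha_i$ equal $\alpha$ on $V(C)$ and $\phi$ on $[i]\setminus V(C)$. If $\phi$ agrees with $\alpha$ on $V(C)\cap[i]$, put
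\[
X_i^\tau=N^{-|V(C)\setminus[i]|}\prod_{C'\in\cP_i}w_i\big(y(C',\alpha_i)\big).
\]
Otherwise put $X_i^\tau=0$. The value is kept constant after time $v-1$, and $X_*^\tau$ denotes the final value. We have $X_0^\tau=N^{-h}$ and $0\le X_i^\tau\le2R^2/N$.

If step $i$ touches $y$, then $y=y(\tau)$ for a version $\tau=(C,\phi^a)$ with $C\in\cC_i$. For this version $v=i$ and $\cP_{i-1}=\cC_i\setminus\{C\}$. Since $Q_{i-1}(y)w_{i-1}(y)\le1$, the decrease of $Q(y)$ is
\[
Q_{i-1}(y)\pi_i(a)\le\frac{NX_*^\tau}{Z_{i-1}(i,\cC_i,\phi)}\le\frac{X_*^\tau}{1-\delta}.
\]
Each version arises at most once in this way. Hence, at all times,
\begin{equation}\label{load}
1-Q_i(y)\le\frac1{1-\delta}\sum_{\tau:\,y(\tau)=y}X_*^\tau .
\end{equation}

Next we compute the conditional expectation of $X_i^\tau$ at a performed step $i<v$. We may assume that $\phi$ has agreed with $\alpha$ so far. Call $i$ \textit{near} $\tau$ if $i$ lies in a copy that meets $C$. There are at most $hr$ such vertices. If $i$ is near $\tau$, then the copies in $\cP_i$ are different from those in $\cC_i$ and are within distance $3$ of them. By (a), step $i$ then touches no outcome of a version of a copy in $\cP_i$. Put $\gamma=(1+\delta)/(1-\delta)$. There are three cases.

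\smallskip
\textit{Case 1: $i\in V(C)$.} Here $\cP_{i-1}$ is the disjoint union of $\cP_i$ and $\cC_i$. The new value is zero unless $\phi(i)=\alpha(i)$, which has probability $\pi_i(\alpha(i))$. So the conditional expectation is
\[
X^\tau_{i-1}\,\frac{N}{Z_{i-1}(i,\cC_i,\phi)}\le\gamma X^\tau_{i-1}.
\]

\textit{Case 2: $i$ is near $\tau$ and $i\notin V(C)$.} Here $\cP_i$ is the disjoint union of $\cP_{i-1}$, whose members avoid $i$, and a set $\cD$ of copies containing $i$. Also $\cD\cap\cC_i=\varnothing$. By (S1), the conditional expectation is
\[
X^\tau_{i-1}\,\frac{Z_{i-1}(i,\cC_i\cup\cD,\alpha_{i-1})}{Z_{i-1}(i,\cC_i,\phi)}\le\gamma X^\tau_{i-1}.
\]

\textit{Case 3: $i$ is not near $\tau$.} Here $\cP_i=\cP_{i-1}$, and none of these copies contains $i$. The outcomes in the product defining $X^\tau_{i-1}$ are distinct by (a), and step $i$ touches at most one of them by (b). So the conditional expectation is $X^\tau_{i-1}$. The value can change only if one of these outcomes is touched, and then we say that $i$ \textit{hits} $\tau$.

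\smallskip
We claim that a step is near or hits at most one version with outcome $y$. Let $\tau_1\ne\tau_2$ have outcome $y$. By (a) their distance exceeds $7$, so $i$ is not near both. Suppose that $i$ hits $\tau_2$. Then there are a version $\sigma_2$ at distance $1$ from $\tau_2$ and a version $\rho_2$ containing $i$ that have a common outcome $y_2$. By (a), $y_2\ne y$. The distance between $\tau_1$ and $\rho_2$ exceeds $3$, since otherwise $(\tau_1,\rho_2)$ and $(\tau_2,\sigma_2)$ would violate (b). In particular, $i$ is not near $\tau_1$.

Suppose that $i$ also hits $\tau_1$, and define $\sigma_1,\rho_1,y_1$ in the same way. Then $y_1\ne y_2$ by (b). Each of the pairs $\{\tau_1,\tau_2\}$, $\{\tau_1,\rho_2\}$, $\{\tau_2,\rho_1\}$ is at distance more than $3$. Therefore the links
\[
(\tau_1,\sigma_1),\qquad(\rho_1,\rho_2),\qquad(\sigma_2,\tau_2)
\]
are pairwise vertex-disjoint. This contradicts (c) and proves the claim.

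Divide $X^\tau_i$ by one factor $\gamma$ for each near step before $v$ that has been performed so far. By the three cases and the claim, the resulting processes satisfy the assumptions of Lemma~\ref{chernoff} with $B=2R^2/N$. By (d) we may take $\mu=1-q+\delta\ge1/R$. So, except with probability $e^{-R/8}$,
\[
\sum_{\tau:\,y(\tau)=y}X_*^\tau\le\gamma^{hr}(1+\delta)(1-q+\delta)=1-q+O(R^{-2}).
\]
With probability $1-o(1)$ this holds for all of the at most $m^2$ vectors $y$. Then \eqref{load} gives $Q_i(y)\ge q-O(R^{-2})$ at all times. This exceeds $q^2$, because $q-q^2\ge1/(2R)$ by \eqref{basic}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{upper}]
By Lemmas~\ref{first} and~\ref{second}, some run performs all $n$ steps. Give vertex $i$ the label $x_{i,\phi(i)}$. The copies in $\cC_i$ receive distinct outcomes by (a). These outcomes had positive weight before step $i$, so no earlier copy has any of them. Hence all outcomes are distinct, and $t(G,H)\le t$.
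\end{proof}

We turn to the lower bound. The auxiliary notation of the preceding proof is no longer in use.

\begin{thm}\label{lower}
Let $H$ have $b$ blocks. For $m\ge2$ and $1\le r\le m^{1/(h+1)}$,
\[
T_H(m,r)\ge\log m+\log\Big(1+\frac r{(\log m)^b}\Big)-O(1).
\]
For $H=K_2$ the graphs that give this bound can be taken bipartite.
\end{thm}

In particular, if $H$ has no cut vertex and $r\le m^c$, then
\[
T_H(m,r)=\log m+\log\Big(1+\frac r{\log m}\Big)+O(1).
\]

We prove Theorem~\ref{lower} with a random graph assembled from the blocks of $H$. We show that a fixed short labelling is so unlikely to succeed that we can take a union bound over all labellings.

Let $V(H)=[h]$, and let $S_1,\dots,S_b$ be the vertex sets of the blocks. The blocks can be ordered so that each one after the first meets the union of its predecessors in exactly one vertex. Hence
\begin{equation}\label{blocks}
\Big|\bigcup_{\beta\in U}S_\beta\Big|\ge1+\sum_{\beta\in U}(|S_\beta|-1)\qquad(\varnothing\ne U\subseteq[b]),
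\end{equation}
with equality for $U=[b]$.

We work on the vertex set $[h]\times[n]$. A \textit{piece of type $\beta$} is a map $f:S_\beta\to[n]$, viewed as the $\beta$th block placed on the vertices $(j,f(j))$. Given $D\ge1$, let the pieces be \textit{present} independently, those of type $\beta$ with probability $p_\beta=Dn^{1-|S_\beta|}$. Put $p_U=\prod_{\beta\in U}p_\beta$, and let $p(J)$ be the probability that all pieces of a set $J$ are present.

A tuple $z\in[n]^h$ describes a placement of $H$ on the vertices $(j,z_j)$. Let $z_U$ be the set of its pieces with types in $U$. We call $z$ present if all its pieces are present.

\begin{lem}\label{birthday}
Suppose that $1/D\le\theta\le1$ and $2bD\le\theta n$. Colour a set $A\subseteq[n]^h$ of size at least $n^h/2$ with at most $n(D/\theta)^b/4$ colours. The probability that the present tuples of $A$ all have different colours is at most $\exp(-nD\theta/2^{4b+5})$.
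\end{lem}

The proof combines a greedy decomposition, as in the spread approximations of Kupavskii and Zakharov \cite{kz}, with the duality between fractional covers and spread measures observed by Talagrand \cite{talagrand}. It also uses Janson's inequality. The weighted form below follows from the usual one by repeating sets, scaling and continuity.

\begin{alphlem}[Janson \cite{janson}]\label{janson}
Let $\Gamma$ be a random subset of a finite set, whose elements are included independently. Let $\cK$ be a family of nonempty subsets with weights $a_K\ge0$. Put
\[
\mu=\sum_Ka_K\Pr(K\subseteq\Gamma),\qquad
\overline\Delta=\sum_{K\cap K'\ne\varnothing}a_Ka_{K'}\Pr(K\cup K'\subseteq\Gamma),
\]
where the second sum is over ordered pairs, including those with $K=K'$. If $\mu>0$, then $\Gamma$ contains no member of $\cK$ with probability at most $\exp(-\mu^2/(2\overline\Delta))$.
\end{alphlem}

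\begin{proof}[Proof of Lemma~\ref{birthday}]
For $I\subseteq[b]$, call $P\subseteq A$ \textit{$I$-large} if its tuples have the same colour and the same $z_I$, and
\[
|P|\,p_{[b]\setminus I}>\theta^{b-|I|}.
\]
No set is $[b]$-large, since $z_{[b]}$ determines $z$. As long as the remaining tuples contain an $I$-large set for some $I$, remove one for which $|I|$ is as large as possible. Call it a \textit{part} with \textit{core} $I$.

At the end, each colour has at most $\theta^b/p_{[b]}=n^{h-1}(\theta/D)^b$ tuples left. So the parts contain at least $n^h/4$ tuples in total. If $P$ is a part with core $I$ and $\varnothing\ne U\subseteq[b]\setminus I$, then no subset of $P$ is $(I\cup U)$-large. Hence, for uniform $z\in P$ and any set $J$ of pieces,
\begin{equation}\label{spread}
\Pr(z_U=J)\le p_U\theta^{-|U|}.
\end{equation}
This also holds trivially for $U=\varnothing$.

Let $\cK$ consist of the sets $z_{[b]}\cup z'_{[b]}$, where $z\ne z'$ are tuples of $A$ with the same colour. Let $g\ge0$ be a function on nonempty sets of at most $2b$ pieces such that
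\[
\sum_{\varnothing\ne J\subseteq K}g(J)\ge1\qquad\text{for every }K\in\cK .
\]
We bound its cost $\kappa=\sum_Jg(J)p(J)$ from below.

Choose $z$ uniformly from the union of the parts, and then choose $z'$ uniformly from the part of $z$. Let $I$ be the core of this part. The distribution of $(z,z')$ is symmetric. Let $\mathcal E$ be the event that $z$ and $z'$ have different pieces of every type outside $I$. By \eqref{spread},
\[
\Pr(\mathcal E)\ge1-bD/(\theta n)\ge\tfrac12 .
\]
On $\mathcal E$ the set $z_{[b]}\cup z'_{[b]}$ belongs to $\cK$. Each of its nonempty subsets is a disjoint union $z_U\cup z'_{U'}$ or $z'_U\cup z_{U'}$ with
\begin{equation}\label{types}
U\ne\varnothing,\qquad|U'|\le|U|,\qquad U'\cap I=\varnothing .
\end{equation}
To see this, assign the common pieces to the tuple that contributes at least half of the other pieces.

Fix $U\ne\varnothing$ and $U'$ with $|U'|\le|U|$. Let $J_1,J_2$ be disjoint sets with one piece of each type in $U$ and in $U'$, respectively. By \eqref{blocks}, $\Pr(z_U=J_1)\le4p_U/(nD^{|U|})$. Applying \eqref{spread} to $z'$ given $z$, and using $\theta\le1\le D\theta$, we obtain
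\[
\Pr\big(z_U=J_1,\ z'_{U'}=J_2,\ U'\cap I=\varnothing\big)
\le\frac{4p_Up_{U'}}{nD^{|U|}\theta^{|U'|}}\le\frac{4p(J_1\cup J_2)}{nD\theta}.
\]
On $\mathcal E$, the values of $g$ on the unions satisfying \eqref{types} sum to at least $1$. A set of at most $2b$ pieces has at most $4^b$ splittings $(J_1,J_2)$. Taking expectations and using symmetry gives
\[
\frac12\le2\cdot4^b\cdot\frac{4\kappa}{nD\theta},\qquad\text{that is,}\qquad\kappa\ge\frac{nD\theta}{2^{2b+4}} .
\]

By linear programming duality, there are numbers $\lambda_K\ge0$ such that
\[
\mu=\sum_{K\in\cK}\lambda_K\ge\frac{nD\theta}{2^{2b+4}},\qquad\sum_{K\supseteq J}\lambda_K\le p(J)\quad\text{for all }J\ne\varnothing .
\]
Apply Lemma~\ref{janson} with $a_K=\lambda_K/p(K)$. We have
\[
\overline\Delta=\sum_{K\cap K'\ne\varnothing}\frac{\lambda_K\lambda_{K'}}{p(K\cap K')}
\le\sum_K\lambda_K\sum_{\varnothing\ne J\subseteq K}\frac1{p(J)}\sum_{K'\supseteq J}\lambda_{K'}\le4^b\mu .
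\]
So the probability that no member of $\cK$ is present is at most $\exp(-\mu/2^{2b+1})$, as required.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{lower}]
We may assume that $m$ is large. Let $M$ be a sufficiently large constant depending on $H$, and put
\[
n=\lfloor m/r\rfloor,\qquad D=(r/M)^{1/b},\qquad L=2^{4b+7}h\ln m,\qquad\theta=L/D .
\]
If $D<L$, then $r=O((\log m)^b)$, and the counting bound for $m$ disjoint copies of $H$ proves the theorem. So let $D\ge L$. We have $D^2\le D^h\le r^h/M\le n/M$, and therefore $\theta$ satisfies the assumptions of Lemma~\ref{birthday}.

A \textit{short cycle} consists of distinct present pieces $f_1,\dots,f_\ell$ and distinct vertices $v_1,\dots,v_\ell$, where $2\le\ell\le h$ and $f_i$ contains $v_i$ and $v_{i+1}$, with indices modulo $\ell$. The expected number of present pieces containing two given vertices is at most $bD/n$. So the expected number of short cycles is at most
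\[
\sum_{\ell=2}^h(hn)^\ell(bD/n)^\ell\le h(hb)^hD^h\le n/8 .
\]
With probability at least $\frac34$ there are at most $n/2$ short cycles. Also, by the Chernoff bound and $D\ge L$, with probability $1-o(1)$ every vertex lies in at most $2bD$ present pieces.

Let $t$ be the largest integer with $2^t\le n(D/\theta)^b/4$. Note that $2^t\le nr^2\le m^2$. Fix a labelling of $[h]\times[n]$ by vectors of length $t$ and a set $X$ of at most $n/2$ vertices. At least $n^h/2$ tuples avoid $X$. Colour them by their outcomes. By Lemma~\ref{birthday}, the present ones have distinct outcomes with probability at most $m^{-4hn}$. There are at most $2^{(t+1)hn}\le m^{3hn}$ choices of the labelling and $X$. So with probability $1-o(1)$, every such choice leaves two present tuples that avoid $X$ and have the same outcome.

Fix a set of present pieces with all three properties. Let $X$ contain the vertex $v_1$ of every short cycle, and let $G$ be the union of the present pieces that avoid $X$. Distinct present tuples avoiding $X$ are distinct copies in $G$. Hence
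\[
t(G,H)\ge t+1>\log\frac{nD^{2b}}{4L^b}=\log\frac{mr}{(\log m)^b}-O(1).
\]
Since $r\ge ML^b$, this is the required bound. If $H=K_2$, then $G$ is bipartite.

It remains to count all copies in $G$, including those that do not come from tuples. The retained pieces form no short cycle, so they are edge-disjoint. Every cycle of $G$ of length at most $h$ lies in one piece. Indeed, otherwise we could list the pieces it passes through in cyclic order, and a shortest stretch that returns to the same piece would give a short cycle. Any two edges of a $2$-connected graph lie on a common cycle, so every block of every copy lies in one piece.

We can therefore build a copy through a given vertex block by block, each time choosing a piece through a known vertex and an injection into that piece. This gives at most $h(2b\,h!\,D)^b$ copies through the vertex, which is at most $r/h$ when $M$ is large. Thus every copy meets at most $r$ copies, itself included, and $G$ has at most $nr\le m$ copies.
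\end{proof}

Our last result concerns a single defective edge. For bipartite graphs it needs no restriction on the overlap.

\begin{thm}\label{edge}
Let $G$ have at most $m$ edges and maximum degree at most $d$, where $m\ge4$ and $d\ge1$ are integers. If $d\le m^{1/3}$ or $G$ is bipartite, then
\[
t(G,K_2)\le\log m+\log\min(d,m^{1/3})+O(\log\log m).
\]
For all $m$ and $d$, some bipartite $G$ attains this bound up to $O(\log\log m)$. In particular, the maximum of $t(G,K_2)$ over bipartite graphs with $m$ edges is $\frac43\log m+O(\log\log m)$.
\end{thm}

The main task is to construct labels for a bipartite graph with very unequal degrees. Let $G$ have sides $A$ and $B$, at most $m$ edges and no isolated vertices, where $m$ is large. Put $s=\lceil\frac23\log m\rceil$, so that $m^2\le2^{3s}$. The \textit{level} of a vertex $v$ is $\ell(v)=\lfloor\log(m/\deg v)\rfloor$. Thus $0\le\ell(v)<2s$ and $\deg v\le m2^{-\ell(v)}$, and each side has fewer than $2^{\ell+1}$ vertices of level $\ell$.

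Give each vertex $v$ an independent random word $\sigma_v$ of length $\ell(v)$. Its first $\min(\ell(v),s)$ bits, the \textit{head}, are uniform. Its remaining bits, the \textit{tail}, are independent of the head and uniform among the strings in which at least half of the bits are ones. A prescribed prefix of length $j$ has probability at most $2^{1-j}$.

Call $u$ \textit{crowded} if $\ell(u)>s$ and the words of two neighbours of $u$ have a common prefix of length $2s-\ell(u)$. The \textit{final word} of a vertex is its head if it is crowded, and its whole word otherwise.

We form labels of length $2s$. A vertex of $A$ writes its final word from the left end towards the right, and a vertex of $B$ writes its final word from the right end towards the left. All other positions hold ones. If the two words of an edge have lengths $\ell$ and $j$, its outcome shows the first $\min(\ell,2s-j)$ bits of the former and the first $\min(j,2s-\ell)$ bits of the latter.

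Let $u\ne u'$ be on the same side. They are \textit{twins} if their final words are equal. They are \textit{rivals} if their final words have the same length $\ell>s$, and there are edges $uv,u'v'$ with equal outcomes such that the final words of $v,v'$ have the same length $j$, where $2s-\ell<j\le\ell$.

\begin{lem}\label{rivals}
With positive probability, every vertex has $O((\log m)^3)$ twins and rivals.
\end{lem}

The last step of the proof bounds a graph of remaining candidates through its matchings and its degrees, as is also done in \cite{vorobyev}.

\begin{proof}
Put $L=\lceil\log m\rceil$. If some independent events have total probability at most $4$, then at least $L$ of them occur with probability at most $4^L/L!=m^{-\omega(1)}$. We call such probabilities negligible. We will use only polynomially many such estimates.

A vertex $u$ is crowded with probability at most
\[
\binom{\deg u}2 2^{\ell(u)-2s}\le\tfrac12\deg(u)\,m2^{-2s}.
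\]
The expected number of crowded vertices is thus at most $m^22^{-2s}\le2^s$. With probability at least $\frac12$ there are at most $2^{s+1}$ of them.

Fix a side and a string. The events that a vertex of this side has this string as its whole word are independent, with total probability at most $4$. The crowded vertices of this side are determined by the words on the other side. Given those words, if there are at most $2^{s+1}$ such vertices, the events that their heads equal the string are independent with total probability at most $2$. Hence, with probability at least $\frac12-o(1)$, every vertex has fewer than $2L$ twins.

To count rivals, fix a vertex $u$, say in $A$, of level $\ell>s$, and fix $j$ with $2s-\ell<j\le\ell$. Define
\[
A'=\{u'\in A:\ell(u')=\ell\},\qquad B'=\{v\in B: j=\ell(v)\text{ or }j=\min(\ell(v),s)\}.
\]
These sets are not random. The set $B'$ contains every vertex of $B$ whose final word can have length $j$, and its vertices have degree at most $m2^{-j}$. For an edge $u'v'$ between $A'$ and $B'$, let $y(u'v')$ be the outcome produced by $\sigma_{u'}$ and the first $j$ bits of $\sigma_{v'}$. For every vector $y$,
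\begin{equation}\label{two}
\Pr\big(y(u'v')=y\mid\sigma_{v'}\big)\le2^{1+j-2s},\qquad\Pr\big(y(u'v')=y\big)\le2^{\ell-3s}.
\end{equation}
The first bound holds because the first $2s-j$ bits of $\sigma_{u'}$ are shown. For the second, if $j\le s$, then the whole head of $u'$ and $2s-\ell$ head bits of $v'$ are shown. If $j>s$, condition on both tails. Each of the $2s$ head bits is shown unless it faces a zero of the opposite tail. The tails have at most $(\ell-s)/2+(j-s)/2\le\ell-s$ zeros. In both cases at least $3s-\ell$ independent uniform bits are shown, which proves \eqref{two}.

Suppose that $u'$ is a rival of $u$ through edges $uv,u'v'$ with this value of $j$. Then $u$ is not crowded, and $\sigma_v,\sigma_{v'}$ have a common prefix of length $2s-\ell$. So $v'$ is not a second neighbour of $u$, and two cases remain.

\smallskip
\textit{Case 1: $v'=v$.} Condition on $\sigma_u$ and all words of $B$. For each $u'\in A'\setminus\{u\}$, consider the event that $y(u'v)=y(uv)$ for some common neighbour $v\in B'$. These events are independent. By \eqref{two}, their total probability is at most
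\[
m2^{-\ell}\cdot m2^{-j}\cdot2^{1+j-2s}\le2 .
\]
Except with negligible probability, fewer than $L$ of them occur.

\smallskip
\textit{Case 2: $v'$ is not adjacent to $u$.} Condition on the words of $u$ and its neighbours. This fixes the set $Y=\{y(uv):v\in B',\ uv\in E(G)\}$, which has at most $m2^{-\ell}$ elements. Mark an edge $u'v'$ if $u'\in A'\setminus\{u\}$, the vertex $v'\in B'$ is not adjacent to $u$, and $y(u'v')\in Y$.

By \eqref{two}, the expected number of marked edges is at most $m\cdot m2^{-\ell}\cdot2^{\ell-3s}\le1$. Disjoint edges are marked independently, so a marked matching of size $L$ exists with probability at most $1/L!$. Given also $\sigma_{v'}$, the edges at $v'$ are marked independently, with total probability at most $m2^{-j}\cdot m2^{-\ell}\cdot2^{1+j-2s}\le2$. So, except with negligible probability, every marked matching has fewer than $L$ edges and every $v'$ lies on fewer than $L$ marked edges. The vertices of a maximal marked matching cover all marked edges. Hence at most $L+L^2$ vertices $u'$ lie on marked edges.

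\smallskip
There are $O(L)$ values of $j$. So with probability $1-o(1)$, every vertex has $O(L^3)$ rivals.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{edge}]
The lower bound is Theorem~\ref{lower} with $r=\min(d,\lfloor m^{1/3}\rfloor)$. Isolated edges may be added to make the number of edges exactly $m$.

Suppose that $d\le m^{1/3}$. Take $t=\lceil\log(md)\rceil+12$, and let all label bits be independent and equal to $1$ with probability $p=2^{-1/2}$. In one coordinate, two disjoint edges agree with probability $\frac12$, and two adjacent edges agree with probability $1-2p^2(1-p)=2^{-1/2}$. Declare it a bad event that two given edges have the same outcome. Since $md\ge d^4$, the bad events involving one vertex have total probability at most
\[
dm2^{-t}+2d^22^{-t/2}\le2^{-12}+2^{-5}<\tfrac1{16}.
\]
Lemma~\ref{lll} with $j=4$ gives $t(G,K_2)\le t$.

It remains to show that $2s+O(\log\log m)$ tests suffice for every bipartite $G$. Fix words as in Lemma~\ref{rivals}. Colour the vertices greedily with $O((\log m)^3)$ colours so that twins and rivals receive different colours. The \textit{tag} of a vertex consists of its colour and the length of its final word, and it takes $O(\log\log m)$ bits. Append two blocks of this length to the labels. Vertices of $A$ put their tags in the first block and ones in the second, and vertices of $B$ do the opposite. The outcome of an edge now shows both tags.

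Let $uv$ and $u'v'$ have the same outcome, with $u,u'$ on the same side. Then $u,u'$ have the same colour and the same final length $\ell$, and $v,v'$ have the same colour and the same final length $j$. By symmetry assume that $\ell\ge j$. If $\ell+j\le2s$, both final words are shown in full. Twins have different colours, so $u=u'$ and $v=v'$. If $\ell+j>2s$, then $\ell>s$. Rivals have different colours, so $u=u'$. The words of $v$ and $v'$ have a common prefix of length $2s-\ell$, and $u$ is not crowded, so $v=v'$.
\end{proof}

\section{Concluding remarks}

For a graph $H$ without cut vertices and $r\le m^c$, the worst-case excess over the counting bound stays bounded exactly when $r=O(\log m)$. If $H$ has $b\ge2$ blocks, our two bounds differ by at most $(b-1)\log\log m+O(1)$. We have not closed this gap, even for the path with two edges. The exponent $c(H)$ in Theorem~\ref{upper} is very small, and we have not tried to optimize it.

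By Theorem~\ref{edge} and Damaschke's bound \cite{damaschke}, the largest asymptotic ratio between non-adaptive and adaptive search for one edge in a bipartite graph is $4/3$. For arbitrary graphs we obtain only the lower bound $4/3$. A matching upper bound would apply to complete graphs, and so it would improve the construction of union-free families in \cite{cs}.

\end{document}
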